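# Shape Hessians of Anomalous Order in Interface Identification constrained by Nonlocal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schuster and Schulz solve a nonlocal interface identification problem by a Newton-like method in which an $H^1$ inner product is added to the shape Hessian. We determine how far this regularization reaches for smoothly truncated kernels of order $2s$ with piecewise constant coefficients, smooth interfaces and $H^2$ data. Below an explicit contrast threshold, the Hessian of the tracking term is bounded on $H^1$. Above it, the Hessian has, for generic data, an order $m>1$ that depends on the coefficients, and every $m\in(1,2-|2s-1|)$ occurs. We identify its principal part. If this part is negative somewhere, as it is for an open set of data, then a small perimeter weight $\nu$ forces an $H^1$ weight of order at least $\nu^{-(m-1)/(2-m)}$ for positive definiteness. This rate is sharp for normal deformations, and no weight suffices for $\nu=0$.

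**Keywords.** shape optimization, second shape derivative, nonlocal diffusion, regularized Newton method.

## 1 Introduction

The order of a shape Hessian tells which inner product can control it in a Newton or gradient method. Here, a Hessian at an interface $\Gamma$ has order $m$ if it is bounded on $H^r(\Gamma)$ exactly for $r\ge m/2$. The perimeter has order two, while the Dirichlet energy and the first Dirichlet eigenvalue have order one [4]. Order one is what an $H^1(\Omega)$ inner product on the deformation fields can control.

Second shape derivatives for local two-phase problems are computed in [5, 6]. Among nonlocal problems, the fractional perimeter has a non-integer order fixed by the singularity of its kernel [9]. Results with a nonlocal state equation include the stability condition for the fractional one-phase problem [8] and the second variation of the torsion energy of the half-Laplacian [7]. In the latter work, Goldman, Novaga and Ruffini find order one at the ball, as in the local case.

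For interface identification with a nonlocal state equation, the first shape derivative was obtained in [2] and the second by Schuster and Schulz [1]. Following [3], they add $\epsilon$ times the $H^1(\Omega)$ inner product to the Hessian in order to obtain a positive definite Newton system. The order of the Hessian is not determined there.

In this work, we show that the order can exceed one. We treat smooth interfaces, $H^2$ data and smoothly truncated kernels of order $2s$, with coefficients $a$ and $b$ within the two phases and $c$ between them. If
$$c<\min\{a,b\}\quad\text{and}\quad (a-c)(b-c)>\big(c\,s\,\mathrm B(s,s)\big)^2,$$
where $\mathrm B$ is the beta function, then for generic data the Hessian of the tracking term has order $m=1+2(s-\alpha)>1$. The number $\alpha$ solves an explicit equation in $s$, $a/c$ and $b/c$. For all other positive coefficients, the Hessian is bounded on $H^r(\Gamma)$ for every $r>1/2$. For instance, $s=1/2$ and $a=b\approx9.8\,c$ give order $3/2$.

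The cause is a singularity $\operatorname{dist}(\cdot,\Gamma)^\alpha$ of the state and the adjoint. Contrast-dependent exponents of this kind were found by Kriventsov [10] for a local-nonlocal transmission problem. We obtain the expansion that we need by Mellin analysis [11] and the blow-up method of [12, 13]. The main difficulty is to show that the resulting leading term of the Hessian does not cancel. For this we decompose the energy along straight lines, a device used for fractional Hardy inequalities in [14].

Section 2 fixes the setting and Section 3 estimates the second shape derivative. Section 4 describes the singularity, and Section 5 treats a flat interface. We determine the order in Section 6 and derive lower bounds for the regularization in Section 7. Three longer proofs are given in the appendix.

## 2 Nonlocal Setting and Standard Estimates

Let $d\in\{2,3\}$, $s\in(0,1)$ and $k_0(z):=|z|^{-d-2s}$. We assume the following throughout.

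- **(A1)** $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. The nonempty open set $\Omega_1\Subset\Omega$ has $C^\infty$ boundary $\Gamma$ with outer normal $n$, and $\Omega_2:=\Omega\setminus\overline{\Omega_1}$.
- **(A2)** The kernel is $\gamma_\Gamma(x,y)=\sigma(x,y)k(x-y)$ with $k(z)=\varrho(|z|)k_0(z)$. The cutoff $\varrho\ge0$ is smooth, equals one near zero and vanishes on $[\delta,\infty)$. The symmetric function $\sigma$ takes the values $a,b,c>0$ on $\Omega_1^2$, $\Omega_2^2$ and $\Omega_1\times\Omega_2$, respectively. It is a positive constant on each $\Omega_i\times\Omega^c$ and zero on $\Omega^c\times\Omega^c$.
- **(A3)** $f_\Gamma=f_1\chi_{\Omega_1}+f_2\chi_{\Omega_2}$ and $f_1,f_2,\bar u\in H^2(\Omega)$.

The data are those of [1]. We truncate smoothly because Assumption (S1) of [1] asks for $W^{2,\infty}$ regularity away from the diagonal.

We write $\mathcal Gw(x,y):=w(x)-w(y)$, $d\mu:=k_0(x-y)\,dy\,dx$ and
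$$\mathcal Dw(x):=\Big(\int(\mathcal Gw)^2k_0(x-y)\,dy\Big)^{1/2},\qquad |w|_s:=\|\mathcal Dw\|_{L^2(\mathbb R^d)}.$$
The completion of $C_c^\infty(\mathbb R^d)$ in $|\cdot|_s$ is $\dot H^s\subset L^{2d/(d-2s)}$. On $H^s_c:=\{w\in H^s(\mathbb R^d):w=0\text{ outside }\Omega\}$, the form
$$A_\Gamma(w_1,w_2):=\tfrac12\iint\gamma_\Gamma\,\mathcal Gw_1\,\mathcal Gw_2\,dy\,dx$$
is bounded and coercive [15].

We also need untruncated operators. For a measurable set $E$, let the symmetric function $\sigma_E$ equal $a,b,c$ on $E\times E$, $E^c\times E^c$ and $E\times E^c$, and set
$$\mathcal A_E(w_1,w_2):=\tfrac12\iint\sigma_E\,\mathcal Gw_1\,\mathcal Gw_2\,d\mu.$$
For $U\in H^s_{loc}$ with $\operatorname{Tail}(U):=\int|U|(1+|y|)^{-d-2s}dy<\infty$, the equation $L_EU=g$ in an open set $D$ means $\mathcal A_E(U,\varphi)=\int g\varphi$ for all $\varphi\in C_c^\infty(D)$. We put $\Pi:=\{x_d>0\}$ and use the same notation in dimension one.

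The following standard facts are used, with $p>d/(2s)$ and $p\ge2$.

- **(R1)** If $w\in H^s(\mathbb R^d)$ vanishes outside a bounded open set $D$ and $L_Ew=g$ in $D$, then $\|w\|_\infty+|w|_s\le C\|g\|_{L^p}$. The same holds for $A_\Gamma$ on $\Omega$. This is Stampacchia's truncation argument [16].
- **(R2)** If $L_EU=0$ in $B_2$, then $\|U\|_{C^{\beta_0}(B_1)}+\|U\|_{H^s(B_1)}\le C(\|U\|_{L^\infty(B_2)}+\operatorname{Tail}(U))$, with $\beta_0>0$ and $C$ independent of $E$ [17].
- **(R3)** For $0<\beta<\min\{1,2s-d/p\}$, we have $\|U\|_{C^\beta(B_1)}\le C(\|U\|_{L^\infty(B_2)}+\operatorname{Tail}(U)+\|(-\Delta)^sU\|_{L^p(B_2)})$. This follows by splitting $U$ into a Riesz potential and an $s$-harmonic function.
- **(R4)** Let $M_V$ be the Hardy–Littlewood maximal function of $|DV|$, for $V$ smooth with compact support. Then $|\mathcal GV|\le C|x-y|(M_V(x)+M_V(y))$ [18], and $\int\omega M_V^2\le C\int\omega|DV|^2$ for every $A_2$ weight $\omega$ [19]. For $1\le q<2$, both $|x_d|^{1-q}$ and $\min\{1,\operatorname{dist}(\cdot,\Gamma)\}^{1-q}$ are such weights.

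## 3 The Second Shape Derivative of the Identification Problem

The state $u=u(\Gamma)\in H^s_c$ and the adjoint $v\in H^s_c$ solve
$$A_\Gamma(u,w)=\int_\Omega f_\Gamma w,\qquad A_\Gamma(v,w)=\int_\Omega(\bar u-u)w\qquad\text{for all }w\in H^s_c.$$
Both are bounded by (R1). The problem of [1] is to minimize $j+\nu j_{per}$, where
$$j(\Gamma):=\tfrac12\int_\Omega(u(\Gamma)-\bar u)^2dx,\qquad j_{per}(\Gamma):=\int_\Gamma1\,dS.$$

For $V\in C_c^\infty(\Omega,\mathbb R^d)$, set $F_t:=\mathrm{Id}+tV$ and $\xi^t:=\det DF_t$. The linear second shape derivative of [1, 3] is given by
$$j''(\Gamma)[V,V]=\frac{d^2}{dt^2}\Big|_{t=0}j(F_t(\Gamma)).$$
It depends only on $V|_\Gamma$.

Let $A^t$ be the form with the pulled-back kernel $K^t:=\sigma\,k(x-y+t\mathcal GV)\,\xi^t(x)\xi^t(y)$. Dots denote derivatives at $t=0$. By (R4),
$$|\dot K|\le C\Theta_Vk_0,\qquad|\ddot K|\le C\Theta_V^2k_0,\qquad\Theta_V:=M_V(x)+M_V(y).\tag{3.1}$$
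The Cauchy–Schwarz inequality then gives
$$|\dot A(w_1,w_2)|\le C\|M_V\mathcal Dw_1\|_{L^2}|w_2|_s,\qquad|\ddot A(w_1,w_2)|\le C\|M_V\mathcal Dw_1\|_{L^2}\|M_V\mathcal Dw_2\|_{L^2}.\tag{3.2}$$

**Lemma 3.1.** *The map $t\mapsto u^t:=u(F_t(\Gamma))\circ F_t\in H^s_c$ is $C^2$ near zero. With constants independent of $V$ and $w\in H^s_c$,*
$$A_\Gamma(\dot u,w)=-\dot A(u,w)+O(\|V\|_{H^1}\|w\|_{L^2}),\tag{3.3}$$
$$j''(\Gamma)[V,V]=\ddot A(u,v)+2\dot A(\dot u,v)+O(\|\dot u\|_{L^2}^2+\|V\|_{H^1}^2).\tag{3.4}$$

*Proof.* The quotient $K^t/k_0$ is smooth in $t$ with values in $L^\infty$. The functions $\bar u^t:=\bar u\circ F_t$ and $f^t:=\sum_i\chi_{\Omega_i}f_i\circ F_t$ are $C^2$ in $t$ with values in $L^2$. Since $A^t(u^t,w)=\int f^t\xi^tw$ and $A^t$ is coercive, $u^t$ is $C^2$. Differentiating this equation and using $H^1\subset L^4$, $H^2\subset L^\infty$ yields (3.3). Next,
$$j(F_t(\Gamma))=\tfrac12\int(u^t-\bar u^t)^2\xi^t+A^t(u^t,v)-\int f^t\xi^tv.\tag{3.5}$$
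In the second derivative, the terms with $\ddot u$ cancel by the adjoint equation. Put $e:=\dot u-V\cdot\nabla\bar u$. The remainder in (3.4) is the integral of
$$e^2+(u-\bar u)\big(2e\operatorname{div}V-D^2\bar u[V,V]\big)+\tfrac12(u-\bar u)^2\ddot\xi-v\big(D^2f_i[V,V]+2V\cdot\nabla f_i\operatorname{div}V+f_i\ddot\xi\big)$$
over $\Omega_i$, summed over $i$. The same embeddings and $|\ddot\xi|\le C|DV|^2$ give the bound. ∎

For $S=\Gamma$ or $S=\mathbb R^{d-1}$ and $0<q<2$, we write
$$[\phi]_{q,S}^2:=\iint_{S\times S}\frac{|\phi(x)-\phi(y)|^2}{|x-y|^{d-1+q}}$$
for the squared seminorm of $H^{q/2}(S)$. Fix $\eta\in C_c^\infty(-1,1)$ equal to one near zero, and $\vartheta\in C_c^\infty$ supported in the unit ball of $\mathbb R^{d-1}$ with integral one.

**Lemma 3.2.** *Let $1\le q<2$, $r>0$ and $\phi\in C_c^\infty(\mathbb R^{d-1},\mathbb R^d)$. The smooth extension $X(x):=\eta(x_d/r)\int\phi(x'+x_dz)\vartheta(z)\,dz$ satisfies*
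$$\int|x_d|^{1-q}|DX|^2dx\le C\big([\phi]^2_{q,\mathbb R^{d-1}}+r^{-q}\|\phi\|_{L^2}^2\big).$$
*If $\phi$ is supported in a ball of radius $r$, the second term on the right is bounded by a multiple of the first.*

*Proof.* Apply Plancherel's theorem in $x'$ and use
$$\int_{\mathbb R}|x_d|^{1-q}|\zeta|^2\big(|\hat\vartheta|^2+|\nabla\hat\vartheta|^2\big)(x_d\zeta)\,dx_d\le C|\zeta|^q.$$
The derivative of $\eta$ produces the second term. For the last claim, restrict the seminorm to pairs with one point outside the ball. ∎

## 4 Behavior of State and Adjoint at the Interface

We start in dimension one. For $-1<\operatorname{Re}z<2s$, set
$$P(z):=\frac{\sin\pi(s-z)}{\sin\pi s},\qquad R(z):=\frac1{2s\,\mathrm B(1+z,2s-z)},$$
$$\lambda_a:=R+\frac ac(P-R),\qquad\lambda_b:=R+\frac bc(P-R).$$
The beta integral, taken as a finite part, and the reflection formula give
$$\mathrm{p.v.}\!\int_{\mathbb R}\frac{1-y_+^z}{|1-y|^{1+2s}}\,dy=-\mathrm B(1+z,-2s)-\mathrm B(2s-z,-2s)=\mathrm B(1+z,2s-z)P(z),$$
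where the case $s=1/2$ follows by continuity. Moreover, $\int_0^\infty y^z(1+y)^{-1-2s}dy=\mathrm B(1+z,2s-z)$. Hence, away from zero, $L_\Pi$ maps a combination of $t_+^z,t_-^z$ to a combination of $t_+^{z-2s},t_-^{z-2s}$. It acts on the two coefficients by
$$\mathsf M(z)=c\,\mathrm B(1+z,2s-z)\begin{pmatrix}\lambda_a(z)&-1\\-1&\lambda_b(z)\end{pmatrix}.\tag{4.1}$$
We define the contrast and its threshold by
$$\Lambda:=\Big(\frac ac-1\Big)_+\Big(\frac bc-1\Big)_+,\qquad\Lambda_s:=\big(s\,\mathrm B(s,s)\big)^2.$$

**Lemma 4.1.** *The roots of $\lambda_a\lambda_b=1$ in $0<\operatorname{Re}z\le s$ are real and simple. They consist of*

- *the number $2s-1$, if $s>1/2$;*
- *one further number $\alpha\in((2s-1)_+,s]$, if $\Lambda\ge\Lambda_s$.*

*We have $\alpha<s$ exactly when $\Lambda>\Lambda_s$. Every $\alpha\in((2s-1)_+,s)$ occurs for suitable $a=b$ and $c$.*

*Proof.* In the variable $w=x+iy:=z-s+\frac12$, Cauchy's beta integral [20, (5.12.5)] gives
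$$P=\frac{\cos\pi w}{\sin\pi s},\qquad R=\frac1\pi\int_0^\pi\big(2\cos\tfrac\theta2\big)^{2s-1}\cos(w\theta)\,d\theta.$$
Both functions are even, are real on the real axis, and equal one at $w_*:=|s-\frac12|$. It therefore suffices to consider $0\le x\le\frac12$, $y\ge0$.

The quotient $\sin(x\theta)/\sin(x\pi)$ increases with $x$, so it is at most $\sin(\theta/2)$. Reading the quotients below as $\theta/\pi$ for $x=0$ or $y=0$, we get
$$0<\frac1\pi\int_0^\pi\big(2\cos\tfrac\theta2\big)^{2s-1}\frac{\sin x\theta}{\sin x\pi}\,\frac{\sinh y\theta}{\sinh y\pi}\,d\theta\le\frac{4^s}{2\pi s}<\frac1{\sin\pi s}.$$
The last inequality uses $4^s\le2$ for $s\le\frac12$ and $4^s\le4s$ for $s\ge\frac12$.

Consequently, the imaginary part of each of $R$, $P-R$, $\lambda_a$ and $\lambda_b$ is $-\sin(\pi x)\sinh(\pi y)$ times a continuous positive function. This excludes $\lambda_a=1/\lambda_b$ for $x,y>0$. By the Cauchy–Riemann equations, the four functions have negative derivative on $(0,\frac12]$ and increase strictly along the positive imaginary axis. On that half-axis, $\lambda_a,\lambda_b>1$. Thus all roots are real.

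On the part of $[0,\frac12]$ where both factors are positive, their product decreases, and the only root is $w_*$. Where both are negative, the product increases from zero with positive derivative. At $z=s$ we have $\lambda_a=(1-a/c)/\sqrt{\Lambda_s}$, and likewise for $b$. This gives the criteria for $\alpha$. Roots with $w\le0$ correspond to $z\le0$.

Finally, $R>P$ and $R>0$ on $((2s-1)_+,s)$. The choice $a=b=c\,(1+R(\alpha))/(R(\alpha)-P(\alpha))$ gives $\lambda_a(\alpha)=\lambda_b(\alpha)=-1$. ∎

For $\Lambda\ge\Lambda_s$, we define
$$\Phi(t):=t_+^\alpha+\lambda_a(\alpha)\,t_-^\alpha,\qquad m:=1+2(s-\alpha)\in[1,2-|2s-1|).$$
For $\Lambda<\Lambda_s$, we set $\Phi:=0$. On $\mathbb R^d$, the symbol $\Phi$ means $\Phi(x_d)$.

**Lemma 4.2.** *We have $L_\Pi\Phi=0$ in $\mathbb R$ and in $\mathbb R^d$. There is $\beta\in(s,\min\{1,2s\})$ such that every solution of $L_\Pi U=0$ in $\mathbb R^d$ with $|U|\le C(1+|x|)^\beta$ lies in $\operatorname{span}\{1,\Phi\}$.*

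*Proof.* See Appendix A.1. ∎

Let $\tau$ be the signed distance to $\Gamma$, positive in $\Omega_1$, and let $T_r:=\{|\tau|<r\}$. Choose $\tau_0>0$ such that $\tau$ and the nearest point projection $x\mapsto x^*\in\Gamma$ are smooth on $\overline{T_{4\tau_0}}\subset\Omega$. Put
$$\Phi_0(t):=\eta(t/2\tau_0)\Phi(t),\qquad\psi:=\Phi_0\circ\tau.$$
We have $|\mathcal G\psi|\le C\min\{1,|x-y|^\alpha,|\tau(x)|^{\alpha-1}|x-y|\}$ for $x\in T_{4\tau_0}$, and the last two bounds also hold for $\Phi$ with $x_d$ in place of $\tau$. For $\Lambda>\Lambda_s$, integration gives
$$(\mathcal D\Phi)^2\le C|x_d|^{1-m}\ \text{ in }\mathbb R^d,\qquad(\mathcal D\psi)^2\le C|\tau|^{1-m}\ \text{ in }T_{4\tau_0}.\tag{4.2}$$
For $\Lambda=\Lambda_s$, the second bound becomes $C(1+|\log|\tau||)$. In all cases $\psi\in H^s_c$. Fix $p\in[2,\infty)$ with $2s-d/p>\beta$.

**Lemma 4.3.** *There is a bounded linear map $h:L^p(\Omega)\to C(\Gamma)$ with the following property. If $w\in H^s_c$ solves $A_\Gamma(w,\varphi)=\int g\varphi$ for all $\varphi\in H_c^s$, then*
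$$|w(x)-w(x_0)-h[g](x_0)\psi(x)|\le C\|g\|_{L^p}|x-x_0|^\beta\qquad(x_0\in\Gamma),\tag{4.3}$$
$$\mathcal D\big(w-h[g](x^*)\psi\big)(x)\le C\|g\|_{L^p}\qquad(x\in T_{\tau_0}\setminus\Gamma).\tag{4.4}$$
*In (4.4), the factor $h[g](x^*)$ is held constant when $\mathcal D$ is applied. If $\Lambda\ge\Lambda_s$, then $\psi$ is the solution for some $g_0\in L^\infty(\Omega)$, and $h[g_0]=1$.*

*Proof.* See Appendix A.2. ∎

We call $h_u:=h[f_\Gamma]$ and $h_v:=h[\bar u-u]$ the *singular coefficients* of the state and the adjoint.

## 5 Second Variation of a Flat Interface via Slicing

In this section, $\Lambda>\Lambda_s$. For $X\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ small in $C^1$, let $\mathcal A^X$ be the form with kernel
$$\sigma_\Pi\,k_0(x-y+\mathcal GX)\det(I+DX(x))\det(I+DX(y)).$$
For arbitrary $X\in C_c^\infty$, let $\dot{\mathcal A}_X,\ddot{\mathcal A}_X$ be the derivatives of $\mathcal A^{tX}$ at $t=0$. They obey (3.1) and (3.2). The flat counterpart of (3.4) is the quadratic form
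$$Q(X):=\min_{w\in\dot H^s}\mathcal P(X,w),\qquad\mathcal P(X,w):=\ddot{\mathcal A}_X(\Phi,\Phi)+4\dot{\mathcal A}_X(\Phi,w)+2\mathcal A_\Pi(w,w).$$

We relate it to an energy. If $E\triangle\Pi$ is bounded and $U-\Phi\in H^s$ has compact support, set
$$\mathcal E(E,U):=\tfrac12\iint\big(\sigma_E(\mathcal GU)^2-\sigma_\Pi(\mathcal G\Phi)^2\big)d\mu.$$
The integrand vanishes unless $x$ or $y$ lies in a fixed ball. On that region both terms are integrable by (4.2).

**Lemma 5.1.** *In dimension one, let $E=(\theta,\infty)$ and $r:=U-\Phi(\cdot-\theta)$. Then $\mathcal E(E,U)=\mathcal A_E(r,r)$.*

*Proof.* Write $\Phi_\theta:=\Phi(\cdot-\theta)$. Restrict the integral to pairs with at least one point in $(-N,N)$, which does not change it for large $N$, and expand $U=\Phi_\theta+r$. By translation and (4.2), the restricted energies of $(E,\Phi_\theta)$ and $(\Pi,\Phi)$ differ by $O(N^{1-m})$, which tends to zero.

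For large $|t|$ we have $|r|+|tr'|\le C|t|^{\alpha-1}$. A dyadic partition of unity therefore splits $r$ into pieces $r_l$, $l\ge0$, supported in $|t|\le C2^l$, with $|r_l|_s\le C2^{l(\alpha-s-1/2)}$. By (4.2),
$$\iint|\mathcal G\Phi_\theta||\mathcal Gr_l|\,d\mu\le C2^{l(\alpha-s+1/2)}|r_l|_s\le C4^{l(\alpha-s)}.$$
Both bounds are summable because $\alpha<s$. Since $\mathcal A_E(\Phi_\theta,r_l)=0$ by Lemma 4.2, the mixed term tends to zero as $N\to\infty$. The remaining term tends to $\mathcal A_E(r,r)$. ∎

**Theorem 5.2.** *There is $\kappa=\kappa(d,s,a,b,c)>0$ such that, for all $X\in C_c^\infty(\mathbb R^d,\mathbb R^d)$,*
$$Q(X)=\kappa\,[\phi]^2_{m,\mathbb R^{d-1}},\qquad\phi:=X_d(\cdot,0).$$

*Proof.* **Step 1: Expansion of the energy.** Let $X$ be supported in a fixed ball $B$ and small in $C^1$, and let $F=\mathrm{Id}+X$. The admissible functions $U$ are exactly $(\Phi+w)\circ F^{-1}$ with $w\in H^s$ compactly supported. A change of variables and $\mathcal A_\Pi(\Phi,w)=0$ give
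$$\mathcal E(F(\Pi),U)=(\mathcal A^X-\mathcal A_\Pi)(\Phi,\Phi+2w)+\mathcal A^X(w,w).\tag{5.1}$$
The kernel of $\mathcal A^X-\mathcal A_\Pi$, divided by $k_0$, depends smoothly on $X\in C^1$ with values in $L^\infty$. It vanishes unless $x$ or $y$ lies in $B$. Minimizing the quadratic expression (5.1) in $w$ thus yields
$$\inf_U\mathcal E(F(\Pi),U)=\dot{\mathcal A}_X(\Phi,\Phi)+\tfrac12Q(X)+O(\|X\|_{C^1}^3).\tag{5.2}$$

**Step 2: Decomposition along lines.** Now let $X$ and $w$ be arbitrary smooth functions supported in $B$. Set $E_t:=(\mathrm{Id}+tX)(\Pi)$ and $U_t:=(\Phi+tw)\circ(\mathrm{Id}+tX)^{-1}$. By (5.1),
$$\mathcal E(E_t,U_t)=t\dot{\mathcal A}_X(\Phi,\Phi)+\tfrac12t^2\mathcal P(X,w)+O(|t|^3).\tag{5.3}$$
We have $E_t=\{x_d>g_t(x')\}$, where $g_t=t\phi+O(t^2)$ in $C^1$ and $\|g_t\|_{C^1}\le C_0|t|$.

Polar coordinates for $x-y$ give $dy\,dx=|\rho-\rho'|^{d-1}d\rho\,d\rho'\,d\ell$. Here $d\ell$ is the invariant measure on lines and $\rho,\rho'$ are arc lengths on $\ell$. Hence $\mathcal E(E_t,U_t)=\int\mathcal E_\ell\,d\ell$, where $\mathcal E_\ell$ is the one-dimensional energy difference of the restrictions to $\ell$. Horizontal lines form a null set and are ignored.

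Call a line with unit direction $\omega$ *bad* if $|\omega_d|\le C_0|t|$ and it meets the slab $B\cap\{|x_d|\le C_0|t|\}$. These directions have measure $O(|t|)$, and so does the projection of the slab along each of them. Thus the bad lines have measure $O(t^2)$. On a bad line we drop the positive term of $\mathcal E_\ell$. If the line meets $\partial\Pi$ at $\rho_0$, homogeneity and (4.2) give
$$\mathcal E_\ell\ge-C|\omega_d|^{2\alpha}\int_{\ell\cap B}|\rho-\rho_0|^{1-m}d\rho\ge-C|t|^{2\alpha}.$$

Every other line satisfies $\ell\cap E_t=\ell\cap\{x_d>\theta_\ell(t)\}$ for some $\theta_\ell(t)$. Parametrize it by $x_d$ and apply Lemma 5.1 with $r_{t,\ell}:=U_t-\Phi(x_d-\theta_\ell(t))$. We obtain
$$\mathcal E(E_t,U_t)\ge\tfrac12\iint_{\ell(x,y)\text{ not bad}}\sigma_{E_t}\big(\mathcal Gr_{t,\ell(x,y)}\big)^2d\mu-C|t|^{2+2\alpha},\tag{5.4}$$
where $\ell(x,y)$ is the line through $x$ and $y$. Since $t$ may have either sign, (5.3) and (5.4) imply $\dot{\mathcal A}_X(\Phi,\Phi)=0$.

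**Step 3: Strict positivity.** Let $(\pi(x,y),0)$ be the point where $\ell(x,y)$ meets $\partial\Pi$, and put $W:=w-X_d\Phi'$. A fixed line is not bad for small $t$, and $\theta_\ell(t)/t\to\phi(\pi)$. Hence $r_{t,\ell}/t\to W+\phi(\pi)\Phi'$ off $\partial\Pi$. Fatou's lemma gives
$$\mathcal P(X,w)\ge\iint\sigma_\Pi\big(\mathcal GW+\phi(\pi(x,y))\,\mathcal G\Phi'\big)^2d\mu.\tag{5.5}$$
By density and Fatou's lemma again, (5.5) holds for all $w\in\dot H^s$. In particular, $Q\ge0$.

Suppose $Q(X)=0$, and let $w$ be the minimizer. Then the integrand in (5.5) vanishes almost everywhere. Fix $x$ with $x_d\ne0$ outside a null set. If $1<y_d<2$ and $|y'|$ is large, then $\phi(\pi(x,y))=0$ and $X(y)=0$. So $w(y)=W(x)$ on a set of infinite measure. As $w\in L^{2d/(d-2s)}$, it follows that $W=0$. Since $\mathcal G\Phi'\ne0$ almost everywhere, we conclude that $\phi=0$.

**Step 4: The form of $Q$.** The set $E_t$ is also the image of $\Pi$ under $\mathrm{Id}+g_t(x')\eta(x_d)e_d$. The linear term in (5.2) vanishes, so comparing the two descriptions gives $Q(X)=Q(\phi\,\eta\,e_d)$. Thus $Q$ is a quadratic form in $\phi$.

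By (3.2), (4.2), (R4) and Lemma 3.2, this form is bounded on $H^{m/2}(\mathbb R^{d-1})$. It is invariant under translations and orthogonal maps, so it is given by a radial Fourier multiplier. Moreover, $Q(rX(\cdot/r))=r^{d+1-m}Q(X)$, so the multiplier is homogeneous of degree $m$. This proves the formula, and Step 3 gives $\kappa>0$. ∎

## 6 Deriving the Order of the Second Shape Derivative

**Theorem 6.1 (Upper Bound).** *Assume (A1)–(A3). The estimate*
$$|j''(\Gamma)[V,V]|\le C\|V\|^2_{H^{q/2}(\Gamma)}\qquad\text{for all }V\in C_c^\infty(\Omega,\mathbb R^d)$$
*holds with $q=1$ if $\Lambda<\Lambda_s$, with every $q>1$ if $\Lambda=\Lambda_s$, and with $q=m$ if $\Lambda>\Lambda_s$.*

*Proof.* We may assume $q<2$. By (4.2) and (4.4), we have $(\mathcal Du)^2+(\mathcal Dv)^2\le C|\tau|^{1-q}$ in $T_{\tau_0}$. Using charts and Lemma 3.2, we replace $V$ by a field with the same trace, supported in $T_{\tau_0/2}$, such that
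$$\int|\tau|^{1-q}|DV|^2\le C\|V\|^2_{H^{q/2}(\Gamma)}.$$
Inside $T_{\tau_0}$ we apply (R4). Outside we use $M_V\le C\|DV\|_{L^1}$ and $\mathcal Du,\mathcal Dv\in L^2$. This gives
$$\|M_V\mathcal Du\|_{L^2}+\|M_V\mathcal Dv\|_{L^2}+\|V\|_{H^1(\Omega)}\le C\|V\|_{H^{q/2}(\Gamma)}.$$
By (3.2) and (3.3), the same bound holds for $|\dot u|_s$. Now apply (3.4). ∎

**Theorem 6.2 (Principal Part).** *Assume (A1)–(A3) and $\Lambda>\Lambda_s$. For every $x_0\in\Gamma$ and $\theta>0$ there is $r>0$ such that*
$$\Big|\,j''(\Gamma)[V,V]-\kappa\,h_u(x_0)h_v(x_0)\,[V\cdot n]^2_{m,\Gamma}\Big|\le\theta\,\|V\|^2_{H^{m/2}(\Gamma)}$$
*for all $V\in C_c^\infty(\Omega,\mathbb R^d)$ whose trace on $\Gamma$ is supported in $B_r(x_0)$. Here $\kappa>0$ is the constant of Theorem 5.2.*

*Proof.* See Appendix A.3. ∎

The next lemma shows that the coefficient of the principal part is usually nonzero and can be negative.

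**Lemma 6.3.** *Let $\Lambda>\Lambda_s$ and let $\Gamma$ be fixed.*

1. *The triples $(f_1,f_2,\bar u)$ with $h_uh_v\not\equiv0$ form an open dense subset of $H^2(\Omega)^3$.*
2. *The triples with $h_uh_v<0$ on all of $\Gamma$ form a nonempty open set.*
3. *If $h_u(x_0)\ne0$, then $h_u(x_0)h_v(x_0)<0$ for some smooth $\bar u$ arbitrarily close in $L^2(\Omega)$ to the exact data $u(\Gamma)$.*

*Proof.* By (R1) and Lemma 4.3, both $h_u$ and $h_v$ depend linearly and continuously on the triple. Approximating $g_0$ in $L^p$ gives a smooth $g$ with $h[g]\ge\frac12$. For $f_1=f_2=g$ and $\bar u=-Ng$, we get $h_u=h[g]$ and $h_v=-Nh[g]-h[u]$. Taking $N$ large proves the second claim.

It follows that $h_u(x_0)h_v(x_0)$ is a nonzero continuous quadratic form in the triple. Its zero set has empty interior, which proves the first claim. For the third, approximate $u-\theta h_u(x_0)g_0$ in $L^p$ by a smooth $\bar u$, with $\theta>0$ small. ∎

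We will use the following test fields. Suppose $h_uh_v(x_0)\ne0$. By Theorem 6.2 and the Poincaré inequality, there is a coordinate patch around $x_0$ on which
$$\operatorname{sign}(h_uh_v(x_0))\,j''(\Gamma)[V,V]\ge c_1[\phi]_{m,\Gamma}^2$$
whenever $V|_\Gamma=\phi n$ is supported in the patch.

For large $N$, let $\mathcal Z_N$ be the span of those functions $\vartheta(Nx'-4i)$, $i\in\mathbb Z^{d-1}$, that are supported in the patch. Then $\dim\mathcal Z_N\ge c_2N^{d-1}$. The supports are separated by gaps of width comparable to $1/N$. Keeping only pairs with one point in a gap shows $[\phi]_{m,\Gamma}^2\ge c_3N^m\|\phi\|_{L^2}^2$ on $\mathcal Z_N$.

For $\phi\in\mathcal Z_N$ with $\|\phi\|_{L^2(\Gamma)}=1$, the field $V(x):=\eta(N\tau(x))\phi(x^*)n(x^*)$ therefore satisfies
$$\operatorname{sign}(h_uh_v(x_0))\,j''(\Gamma)[V,V]\ge c_4N^m,\qquad\|V\|^2_{H^r(\Gamma)}\le CN^{2r},\qquad\|V\|^2_{H^r(\Omega)}\le CN^{2r-1}\tag{6.1}$$
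for $0\le r\le2$. The last two bounds follow by differentiation and interpolation. Together with Theorem 6.1 and the trace theorem, this proves the following.

**Corollary 6.4.** *Assume (A1)–(A3), $\Lambda>\Lambda_s$ and $h_uh_v\not\equiv0$. Then $j''(\Gamma)$ is bounded on $H^r(\Gamma)$ exactly for $r\ge m/2$, and on $H^r(\Omega)$ exactly for $r\ge(m+1)/2$. In particular, it is unbounded on $H^1(\Omega)$.*

By Lemma 4.1, every order $m\in(1,2-|2s-1|)$ occurs. Hence $r=3/2$ is the smallest exponent for which $H^r(\Omega)$ controls $j''(\Gamma)$ for all kernels and data considered here.

**Example 6.5.** For $s=\frac12$ and $a=b$, the condition $\Lambda>\Lambda_s$ reads $a/c>1+\pi/2$. Then $m=2-2\alpha$, where
$$\frac ac=\frac{\pi\alpha+\sin\pi\alpha}{\sin\pi\alpha-\pi\alpha\cos\pi\alpha}.$$
We get $m=3/2$ at $a/c\approx9.8$, and $m\to2$ as $a/c\to\infty$. By comparison, the coefficients $(a,b,c)=(10,1,5)$ of the second experiment in [1] give $\Lambda=0$.

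## 7 Consequences for the Regularized Newton Method

The Newton system of [1] has the quadratic form
$$\mathcal N_{\nu,\epsilon}[V]:=j''(\Gamma)[V,V]+\nu\,j_{per}''(\Gamma)[V,V]+\epsilon\|V\|_{H^1(\Omega)}^2,\qquad\nu,\epsilon\ge0.$$
Let $\mathcal V_n$ be the space of fields $V\in C_c^\infty(\Omega,\mathbb R^d)$ whose trace has the form $\phi n$. For these fields, the classical formula (see [4]) is
$$j''_{per}(\Gamma)[V,V]=\int_\Gamma|\nabla_\Gamma\phi|^2+\big((\operatorname{div}_\Gamma n)^2-|D_\Gamma n|^2\big)\phi^2\,dS.$$
The *index* of a form is the supremum of the dimensions of subspaces on which it is negative definite.

If $\Lambda<\Lambda_s$, Theorem 6.1 shows that a single $\epsilon$ makes $\mathcal N_{\nu,\epsilon}$ positive definite on $\mathcal V_n$ for all $\nu\in[0,1]$. Above the threshold, this can fail.

**Theorem 7.1.** *Assume (A1)–(A3), $\Lambda>\Lambda_s$, and $h_uh_v<0$ at some point of $\Gamma$.*

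1. *For every $\epsilon\ge0$, the form $\mathcal N_{0,\epsilon}$ has infinite index on $\mathcal V_n$.*
2. *There are $c_*,C_*,\nu_0>0$ such that the following holds for $0<\nu\le\nu_0$. If*
$$\epsilon\le c_*\nu^{-\frac{m-1}{2-m}},$$
*then the index of $\mathcal N_{\nu,\epsilon}$ on $\mathcal V_n$ lies between $c_*\nu^{-\frac{d-1}{2-m}}$ and $C_*\nu^{-\frac{d-1}{2-m}}$. If $\epsilon\ge C_*\nu^{-\frac{m-1}{2-m}}$, then $\mathcal N_{\nu,\epsilon}$ is positive definite on $\mathcal V_n$.*

*The lower bounds for the index also hold on the space of all deformation fields.*

*Proof.* For the fields in (6.1),
$$\mathcal N_{\nu,\epsilon}[V]\le-c_4N^m+C\nu N^2+C\epsilon N.$$
For $\nu=0$, this is negative for all large $N$, which proves the first claim. For small $\nu>0$, put $N_\nu:=\nu^{-1/(2-m)}$ and take $N$ to be a small fixed multiple of $N_\nu$. The right-hand side is then negative if $\epsilon\le c_*N_\nu^{m-1}$. This gives the lower bound for the index.

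Conversely, Theorem 6.1 and the trace theorem give, for $\nu\le1$ and $V\in\mathcal V_n$,
$$\mathcal N_{\nu,\epsilon}[V]\ge\nu\|\phi\|_{H^1(\Gamma)}^2-C\|\phi\|^2_{H^{m/2}(\Gamma)}+c_5\epsilon\|\phi\|^2_{H^{1/2}(\Gamma)}+\tfrac\epsilon2\|V\|^2_{H^1(\Omega)}.$$
Expand $\phi$ in eigenfunctions of $(1-\Delta_\Gamma)^{1/2}$. The eigenvalue $\omega$ carries the factor $\nu\omega^2-C\omega^m+c_5\epsilon\omega$, which can be negative only for $\omega\le C'N_\nu$. By Weyl's law, there are $O(N_\nu^{d-1})$ such eigenvalues. If $\epsilon\ge C_*N_\nu^{m-1}$, no factor is negative. ∎

The exponent $(m-1)/(2-m)$ takes every positive value, already for $s=\frac12$. The obstruction also occurs at stationary interfaces.

**Example 7.2.** Let $\Omega$ and $\Omega_1$ be concentric balls and $\Lambda>\Lambda_s$. We construct smooth radial data with $Dj(\Gamma)=0$ and $h_uh_v<0$.

Take a radial $\chi\in C_c^\infty(\Omega)$ equal to one near $\Gamma$. Then $\psi+\chi$ solves the state equation with a bounded radial right-hand side. Approximate this right-hand side in $L^p$ by a smooth radial $g$, and set $f_1=f_2=g$, $\bar u=-Ng$. For large $N$, we have $h_uh_v<0$ and the constant $v|_\Gamma$ is nonzero.

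Fix a radial field $V$ with trace $n$. By rotation invariance, stationarity reduces to the single equation $Dj(\Gamma)[V]=0$. Now replace $f_1$ by $g+\theta\,\eta(\tau/r)$. As $r\to0$, the functions $u,v$ converge to the previous ones in $H^s_c\cap L^\infty$, and so do $h_u,h_v$ in $C(\Gamma)$, uniformly for bounded $\theta$. By (3.5), the only change of $Dj(\Gamma)[V]$ that survives the limit is
$$-\theta\int_{\Omega_1}v\,\operatorname{div}\big(\eta(\tau/r)V\big)\,dx\ \longrightarrow\ -\theta\,v|_\Gamma\,j_{per}(\Gamma).$$
For small $r$, the intermediate value theorem gives a $\theta$ with $Dj(\Gamma)=0$, while $h_uh_v$ stays negative.

## 8 Conclusion

For smoothly truncated fractional kernels with piecewise constant coefficients and smooth interfaces, an explicit contrast threshold limits the reach of the $H^1$ regularization of [1]. Below it, the Hessian of the tracking term is bounded on $H^1(\Omega)$. Above it, the Hessian generically has a contrast-dependent order between one and two. If the singular coefficients of state and adjoint have opposite signs somewhere, the $H^1$ weight must grow like $\nu^{-(m-1)/(2-m)}$ as the perimeter weight tends to zero.

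These results concern the continuous problem. We have not treated sharp truncation or the discretized Hessian, and boundedness on $H^{1/2}(\Gamma)$ exactly at the threshold remains open.

## Appendix A Proofs

We have $\int_{\mathbb R^{d-1}}k_0(z)\,dz'=c_{d,s}|z_d|^{-1-2s}$ with $c_{d,s}>0$. Hence, if $U$ depends only on $x_d$, then $\mathcal A_\Pi(U,\varphi)$ equals $c_{d,s}$ times the one-dimensional form applied to $U$ and $\int\varphi\,dx'$. In particular, the equations in $\mathbb R$ and $\mathbb R^d$ are equivalent for such $U$.

### A.1 Proof of Lemma 4.2

In dimension one, the distribution $L_\Pi\Phi$ vanishes off zero by (4.1). It is homogeneous of degree $\alpha-2s>-1$, so it is zero.

Stirling's formula shows $\mathsf M(z)^{-1}=O(|\operatorname{Im}z|^{-2s})$ for large $|\operatorname{Im}z|$, uniformly in $0\le\operatorname{Re}z<2s$. We can therefore choose $\beta\in(s,\min\{1,2s\})$ such that $\det\mathsf M$ has no zero in $s<\operatorname{Re}z\le\beta$.

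**Reduction to one dimension.** Let $U$ be a solution with growth exponent $\beta$. Rescaling (R2) shows that a difference $U(\cdot+e)-U$, with $e$ horizontal, is a solution with growth exponent $\beta-\beta_0$. Iterating, we find that a sufficiently high difference vanishes. So $l\mapsto U(x+le)$ is a polynomial on $\mathbb Z$, and it is constant because $\beta<1$. Hence $U=U(t)$ with $t=x_d$. After subtracting $U(0)$, we have $|U|\le C(|t|^{\beta_0}+|t|^\beta)$, where we may assume $\beta_0\le\beta$.

**Mellin transform.** We claim that $U$ is a combination of $\Phi$ and, if $s>\frac12$, of $|t|^{2s-1}$. This span is finite-dimensional, so it suffices to treat mollifications of $U$ in the variable $\log|t|$. These are again solutions, and all their derivatives $(t\partial_t)^l$ obey the same bound.

Split $U=U_0+U_\infty$ with $U_0=\eta U$, and set
$$G:=|t|^{2s}L_\Pi U_0=-|t|^{2s}L_\Pi U_\infty.$$
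The second expression is $O(|t|^{2s})$ at zero and the first is $O(|t|^{-1})$ at infinity, with all derivatives $(t\partial_t)^l$. Hence
$$\widehat G(z):=\int_0^\infty\big(G(t),G(-t)\big)\,t^{-z-1}dt$$
is holomorphic in $-1<\operatorname{Re}z<2s$ and decays rapidly in closed substrips.

Choose $\beta_1\in(0,\beta_0)$ smaller than all roots in Lemma 4.1. By (4.1), we have $\mathsf M\widehat U_0=\widehat G$ on $\operatorname{Re}z=\beta_1$ and $\mathsf M\widehat U_\infty=-\widehat G$ on $\operatorname{Re}z=\beta$. Mellin inversion gives, for $t>0$,
$$\big(U(t),U(-t)\big)=\frac1{2\pi i}\Big(\int_{\operatorname{Re}z=\beta_1}-\int_{\operatorname{Re}z=\beta}\Big)\mathsf M(z)^{-1}\widehat G(z)\,t^z\,dz.$$
By Lemma 4.1, the poles between the lines are simple, so each residue lies in the kernel of $\mathsf M$. This kernel is spanned by $(1,\lambda_a(\alpha))$ at $z=\alpha$ and by $(1,1)$ at $z=2s-1$. The claim follows.

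Finally, $Z=|t|^{2s-1}$ is not a solution across zero, since $\mathcal A_\Pi(Z,(1-Z)_+)<0$. Its coefficient therefore vanishes. ∎

### A.2 Proof of Lemma 4.3

We abbreviate $L:=L_{\Omega_1}$.

**Step 1: $L\psi$ is bounded.** We may assume $\Lambda\ge\Lambda_s$. For $x\in T_{3\tau_0}$, $|t|<4\tau_0$ and $\rho:=|\tau(x)-t|$, we have
$$\int_{\{\tau=t\}}k_0(x-y)\,dS(y)=c_{d,s}\rho^{-1-2s}+O(\rho^{-2s}).\tag{A.1}$$
Indeed, write the level surface as a graph over its tangent plane at the point closest to $x$. Then $|x-y|^2=(\rho^2+|y'|^2)(1+O(\rho+|y'|))$ and $dS=(1+O(|y'|))\,dy'$. The rest of the surface contributes $O(1)$.

For a test function $\varphi$, symmetry gives $\mathcal A_{\Omega_1}(\psi,\varphi)=\lim_{r\to0}\int\varphi I_r$, where
$$I_r(x):=\int_{|\tau(x)-\tau(y)|>r}\sigma_{\Omega_1}\,\mathcal G\psi\;k_0(x-y)\,dy.$$
Outside $T_{2\tau_0}$, these functions are uniformly bounded. In $T_{3\tau_0}$, the coarea formula and (A.1) show that $I_r$ equals $c_{d,s}$ times the corresponding one-dimensional integral for $\Phi_0$, up to an error
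$$C+C\int_0^{8\tau_0}\rho^{\alpha-2s}d\rho<\infty.$$
The one-dimensional function $L_\Pi\Phi_0$ is bounded, because $L_\Pi\Phi=0$, $\Phi_0=\Phi$ near zero, and $\Phi_0$ is smooth elsewhere. Using a partition of unity and testing this function with $t\mapsto\int_{\{\tau=t\}}\varphi\,dS$, we get $|\mathcal A_{\Omega_1}(\psi,\varphi)|\le C\|\varphi\|_{L^1}$.

If $x$ or $y$ lies in $T_{4\tau_0}$, then $|\gamma_\Gamma-\sigma_{\Omega_1}k_0|\le C(1+|x-y|)^{-d-2s}$. This has two consequences. First, $A_\Gamma(\psi,\cdot)$ is represented by some $g_0\in L^\infty(\Omega)$. Second, by (R1), the function $w$ in the lemma satisfies
$$\|w\|_\infty+\|Lw\|_{L^p(T_{2\tau_0})}\le C\|g\|_{L^p}.$$

**Step 2: Blow-up.** Let $\mathcal S:=\operatorname{span}\{1,\psi\}$ and
$$\Xi(r):=\sup\ \rho^{-\beta}\operatorname{dist}_{L^\infty(B_\rho(x_0))}(w,\mathcal S).$$
The supremum is over $\rho\ge r$, $x_0\in\Gamma$ and all solutions with $\|g\|_{L^p}\le1$. The function $\Xi$ is nonincreasing and $\Xi(r)\le Cr^{-\beta}$. We show that it is bounded.

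If $\psi\ne0$, the supremum norm of $e_0+e_1\psi$ on $B_\rho(x_0)$ is comparable to $|e_0|+|e_1|\min\{\rho,1\}^\alpha$. If $\psi=0$, we take $e_1=0$ throughout. Best approximations $S_\rho\in\mathcal S$ satisfy $\|S_{2\rho}-S_\rho\|_{L^\infty(B_\rho(x_0))}\le C\Xi(r)\rho^\beta$ for $\rho\ge r$. Summing over dyadic radii and using $\beta>\alpha$, we get
$$\|w-S_r\|_{L^\infty(B_{Nr}(x_0))}\le C\Xi(r)(Nr)^\beta\qquad(N\ge1).$$
The same summation bounds the coefficient of $\psi$ in $S_r$ by $C(1+\Xi(r))$.

Suppose $\Xi$ is unbounded. Then there are $w_j,x_j$ and $r_j\to0$ with $\Xi(r_j)\to\infty$ for which the distance on $B_{r_j}(x_j)$ is at least $\frac12\Xi(r_j)r_j^\beta$. Rotate so that the inner normal at $x_j$ is $e_d$, and set
$$U_j(x):=\frac{(w_j-S_{r_j})(x_j+r_jx)}{\Xi(r_j)r_j^\beta}.$$
Then $|U_j|\le C(1+|x|)^\beta$. By Step 1, $U_j$ solves the rescaled equation on balls exhausting $\mathbb R^d$, with a right-hand side of $L^p$ norm $O(r_j^{2s-\beta-d/p})\to0$.

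On each fixed ball, subtract the Dirichlet solution from (R1) and apply (R2) to the rest. A subsequence of $U_j$ then converges locally uniformly and weakly in $H^s_{loc}$ to some $U$. The rescaled coefficients converge almost everywhere to $\sigma_\Pi$, and the tails converge because $\beta<2s$. Thus $L_\Pi U=0$.

If $\psi\ne0$, then $r_j^{-\alpha}\psi(x_j+r_j\cdot)\to\Phi$ locally uniformly. In either case, $U$ has distance at least $\frac12$ from $\operatorname{span}\{1,\Phi\}$ in $L^\infty(B_1)$. This contradicts Lemma 4.2.

So $\Xi$ is bounded, and the dyadic approximations converge as $\rho\to0$. This proves (4.3). If $\psi\ne0$, the coefficient $h[g](x_0)$ is unique, and hence linear in $g$, with $h[g_0]=1$. Comparing the expansions at two points gives $\|h[g]\|_{C^{\beta-\alpha}(\Gamma)}\le C\|g\|_{L^p}$. If $\psi=0$, we set $h:=0$.

**Step 3: Proof of (4.4).** Let $\|g\|_{L^p}\le1$, $\rho:=|\tau(x)|<\tau_0$ and $Z:=w-w(x^*)-h[g](x^*)\psi$. Then $|Z(y)|\le C\min\{1,|y-x^*|^\beta\}$.

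In $B_{\rho/2}(x)$, the function $(-\Delta)^sZ$ is a multiple of $LZ$, which is bounded in $L^p$, plus an integral over the other phase of size $O(\rho^{\beta-2s})$. Rescaling (R3) bounds the $C^\beta$ seminorm of $Z$ on $B_{\rho/4}(x)$ by a constant. Together with the growth bound, this gives
$$|Z(x)-Z(y)|\le C\min\{1,|x-y|^\beta\}\qquad\text{for all }y.$$
Since $\beta>s$, we conclude that $\mathcal DZ(x)\le C$. ∎

### A.3 Proof of Theorem 6.2

It suffices to consider smooth traces $\phi_j$ with $\|\phi_j\|_{H^{m/2}(\Gamma)}=1$, supported in $B_{r_j}(x_0)$ with $r_j\to0$, and to show that the left-hand side of the estimate tends to zero. We write $h_u,h_v$ for the values at $x_0$.

Choose coordinates with $x_0=0$ and $\Omega_1=\{x_d>g(x')\}$ near zero, where $g\in C_c^\infty$, $g(0)=0$ and $\nabla g(0)=0$. Set
$$\Psi(x):=(x',x_d+g(x')),\qquad\tilde w:=w\circ\Psi,\qquad e(x,y):=\min\{1,|x|+|y|\}.$$
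Let $X_j$ be the extension of $\phi_j\circ\Psi(\cdot,0)$ from Lemma 3.2, with $q=m$ and $r=r_j$. We use the field $V_j:=X_j\circ\Psi^{-1}$ and mark the corresponding derivatives by the index $j$.

**Step 1: Concentration.** The fields $X_j$ are supported in $B_{Cr_j}$ and satisfy $\int|x_d|^{1-m}|DX_j|^2\le C$. Since $m>1$, it follows that $\|DX_j\|_{L^2}\to0$ and $\|V_j\|_{H^1}\to0$. Moreover, $\int|x_d|^{1-m}M_{X_j}^2\le C$ by (R4), and $M_{X_j}\le o(1)|x|^{-d}$ outside every fixed ball around zero. Therefore
$$\int\omega M_{X_j}^2\to0\tag{A.2}$$
for every $\omega\ge0$ with $\omega(x)=o(|x_d|^{1-m})$ as $x\to0$ and $\int\omega\,(1+|x|)^{-2d}<\infty$.

We apply this first to $\omega=\mathcal D(\tilde u-h_u\Phi)^2$. By (4.2), (4.4) and the continuity of the singular coefficient, $\mathcal D(\tilde u-h_u\tilde\psi)^2=o(|x_d|^{1-m})$. Near zero, $\tilde\tau=\theta(x)x_d$ with $\theta$ smooth and $\theta(0)=1$. Hence $\tilde\psi-\Phi=(\theta^\alpha-1)\Phi$ there, and
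$$\mathcal D(\tilde\psi-\Phi)^2\le C(1+|x|^2|x_d|^{1-m})\quad\text{near zero}.$$
The integrability condition follows from $\mathcal D\tilde u\in L^2$ and (4.2). So (A.2) applies, and likewise for $v$.

It also applies to $\omega(x)=\int e^2(\mathcal G\Phi)^2k_0(x-y)\,dy$. Indeed, $e\le2\min\{1,|x|\}+\min\{1,|x-y|\}$ gives $\omega\le C(1+\min\{1,|x|\}^2|x_d|^{1-m})$. Thus
$$\iint e^2\,\Theta_{X_j}^2(\mathcal G\Phi)^2d\mu\to0.\tag{A.3}$$

**Step 2: Replacing the kernel.** In the new coordinates, the kernel of $A^t$ is
$$\sigma(\Psi x,\Psi y)\,k(\mathcal G\Psi+t\mathcal GX_j)\det(D\Psi+tDX_j)(x)\det(D\Psi+tDX_j)(y).$$
For $i=0,1,2$, its $i$-th derivative at $t=0$ differs from that of the kernel of $\mathcal A^{tX_j}$ by at most
$$C\,e\,\Theta_{X_j}^i\,k_0.\tag{A.4}$$
For small $|x|+|y|$, this holds because the coefficients agree, $k=k_0$, $D\Psi=I+O(e)$ and $\mathcal G\Psi=x-y+O(e|x-y|)$. Elsewhere it follows from (3.1).

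Put $T_j:=\dot{\mathcal A}_{X_j}(\Phi,\cdot)$. These functionals are uniformly bounded on $\dot H^s$. Step 1, (3.2), (A.4) and the Cauchy–Schwarz inequality give, uniformly in $w\in H^s_c$,
$$\begin{aligned}\dot A_j(u,w)&=h_uT_j(\tilde w)+o(1)|w|_s,\\ \dot A_j(v,w)&=h_vT_j(\tilde w)+o(1)|w|_s,\\ \ddot A_j(u,v)&=h_uh_v\ddot{\mathcal A}_{X_j}(\Phi,\Phi)+o(1).\end{aligned}\tag{A.5}$$

**Step 3: Localizing the minimizer.** Let $w_j\in\dot H^s$ solve $\mathcal A_\Pi(w_j,\cdot)=-T_j$. This sequence is bounded, and
$$Q(X_j)=\ddot{\mathcal A}_{X_j}(\Phi,\Phi)+2T_j(w_j).$$

Let $\chi\in C_c^\infty$ equal one near zero, and put $\zeta:=1-\chi$. Since $\mathcal G(\zeta w)$ vanishes where $e$ is small, (A.3) gives $|T_j(\zeta w)|\le o(1)|w|_s$. Functions vanishing near zero are dense in $\dot H^s$, because $d>2s$. Hence $w_j\rightharpoonup0$, and so $w_j\to0$ in $L^2_{loc}$.

We now use the identity
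$$\big(\mathcal G(\zeta w)\big)^2=\mathcal Gw\,\mathcal G(\zeta^2w)+w(x)w(y)(\mathcal G\zeta)^2.$$
Together with the boundedness of $w_j$ in $L^{2d/(d-2s)}$, it yields
$$|\zeta w_j|_s^2\le C|T_j(\zeta^2w_j)|+C\int w_j^2(1+|x|)^{-d-2s}dx\to0.$$
If $\chi$ is supported in $B_r$, then
$$\iint e^2\big(\mathcal G(\chi w_j)\big)^2d\mu\le Cr^2|\chi w_j|_s^2+C\|\chi w_j\|_{L^2}^2.$$
Letting first $j\to\infty$ and then $r\to0$, we obtain $\iint e^2(\mathcal Gw_j)^2d\mu\to0$.

**Step 4: Conclusion.** Fix $\chi$ with small support and set $z_j:=(\chi w_j)\circ\Psi^{-1}\in H^s_c$. Step 3 and (A.4) with $i=0$ give
$$A_\Gamma(z_j,w)=-T_j(\tilde w)+o(1)|w|_s.$$
Comparing this with (3.3) and (A.5), we get $|\dot u_j-h_uz_j|_s\to0$. In particular, $\|\dot u_j\|_{L^2}\to0$. Now (3.4), (A.5) and Theorem 5.2 yield
$$j''(\Gamma)[V_j,V_j]=h_uh_vQ(X_j)+o(1)=\kappa h_uh_v\,[X_{j,d}(\cdot,0)]^2_{m,\mathbb R^{d-1}}+o(1).$$

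It remains to compare the seminorms on $\mathbb R^{d-1}$ and on $\Gamma$. Since $\|\phi_j\|_{L^2}\to0$ by Lemma 3.2, pairs with a point outside a fixed ball $B_r$ contribute $o(1)$ to both. So does the term containing $n(x)-n(y)$. Inside $B_r$, the chart changes distances and the surface element by factors $1+O(r)$, and $n=-e_d+O(r)$. As $r$ is arbitrary,
$$[X_{j,d}(\cdot,0)]^2_{m,\mathbb R^{d-1}}=[\phi_j\cdot n]^2_{m,\Gamma}+o(1),$$
which completes the proof. ∎
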